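# THE WEAKEST PRIOR MASS CONDITION FOR THE CONSISTENCY OF POSTERIOR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Barron, Schervish and Wasserman proved that a posterior is almost surely consistent in Hellinger distance if the prior charges every Kullback–Leibler neighborhood of the truth and satisfies a bracketing condition. We replace the first hypothesis by a strictly weaker one, in which the log-likelihood ratio is truncated at the sample size. We prove that the new hypothesis is the weakest possible among all conditions that depend only on how the law of the likelihood ratio is distributed under the prior. It yields a sharp integral test for the prior mass of Hellinger balls, and it covers nonparametric priors under which the Kullback–Leibler divergence is infinite with probability one.

*Key words and phrases.* Hellinger distance, Kullback–Leibler support, marginal likelihood, nonparametric Bayesian inference, rearrangement.

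## 1. Introduction

Since Schwartz (1965), proofs of posterior consistency have had two parts. A condition on the complexity of the prior bounds the numerator in Bayes' formula. The requirement that the prior charge every Kullback–Leibler neighborhood of the true distribution $P_0$ bounds the denominator. Barron, Schervish and Wasserman (1999), cited below as BSW, obtained almost sure Hellinger consistency in this way, measuring complexity by upper brackets.

The first part has been improved repeatedly. Ghosal, Ghosh and Ramamoorthi (1999) used metric entropy, and Walker (2004) used a summability condition. These conditions imply the testing condition of Barron (1988), which characterizes exponentially fast consistency under Kullback–Leibler support; see Choi and Ramamoorthi (2008) and Xing and Ranneby (2008). More recently, Bariletto and Walker (2026) used sieves selected by the posterior. All of this work retains the Kullback–Leibler condition, which already fails for the uniform distributions on $(\theta,\theta+1)$ with a continuous prior on $\theta$.

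Several substitutes are known. The method of Le Cam (1973) gives convergence in probability when Hellinger balls of radius $o(n^{-1/2})$ have prior mass $e^{-o(n)}$; see Birgé (2015) and Ghosal and van der Vaart (2017, Chapter 6). This does not contain Schwartz's condition, which allows the masses to be arbitrarily small. Kleijn and Zhao (2019) trade Kullback–Leibler support for moment bounds on ratios of pairs of densities in the model. Finally, one can assume the required behavior of the $n$-sample marginal distribution, as in the merging condition of Barron (1988) and the remote contiguity of Kleijn (2021). That leaves open which priors have this behavior. The purpose of this paper is to determine exactly how much prior mass guarantees almost sure consistency.

The idea is as follows. A sample of size $n$ need not notice that a candidate density is very small on a set of $P_0$-probability much less than $1/n$. We therefore truncate the log-likelihood ratio at level $n$ and ask that the probabilities of truncation be summable, as in Kolmogorov's proof of the strong law. The good candidates now change with $n$, and those available at time $n$ may fail infinitely often. The proof gets around this by letting the most extreme observation choose the truncation level. For the converse, we rearrange all the likelihood ratios so that they are small in the same place.

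Section 2 contains the general results and Section 3 contains examples. Convergence in probability is treated in the Appendix.

## 2. General results

Let $\lambda$ be a $\sigma$-finite measure on a countably generated measurable space $\mathcal X$. Let $\mathcal P$ be the set of probabilities $P\ll\lambda$, with the Borel $\sigma$-field of the Hellinger metric

$$d(P,Q)=\Big\{\int(\sqrt{f_P}-\sqrt{f_Q})^2\,d\lambda\Big\}^{1/2}.$$

Recall that $d^2(P,Q)\le\|f_P-f_Q\|_1\le 2d(P,Q)$. We take the densities $f_P(x)$ to be finite and jointly measurable (BSW, Lemma 10). By Fubini's theorem, the choice of versions affects only null sets of samples.

The observations $X^n=(X_1,\dots,X_n)$ are i.i.d. from $P_0\in\mathcal P$, with density $f_0$ and expectation $E_0$. "Eventually" means for all but finitely many $n$. For a prior $\pi$, put

$$\ell_P=\log\frac{f_0}{f_P},\qquad R_n(P)=\exp\Big\{-\sum_{i=1}^n\ell_P(X_i)\Big\},\qquad Z_n(B)=\int_BR_n\,d\pi,$$

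and $Z_n=Z_n(\mathcal P)$. The posterior is $\pi(B|X^n)=Z_n(B)/Z_n$, taken to be $0$ if $Z_n=0$. Since $E_0Z_n\le1$, Markov's inequality and the Borel–Cantelli lemma give

$$Z_n\le n^2\quad\text{eventually, a.s.}\tag{1}$$

Let $A_\varepsilon=\{P:d(P_0,P)\le\varepsilon\}$, and let $\mathcal I(P)=E_0\ell_P$ be the Kullback–Leibler divergence. For $b>0$ define

$$\mathcal I_b(P)=E_0\min(\ell_P,b),\qquad T_b(P)=P_0(\ell_P>b),$$

$$N_b(\varepsilon,t)=\{P:\mathcal I_b(P)\le\varepsilon,\ T_b(P)\le t\}.$$

Because $E_0e^{-\ell_P}\le1$, we have $P_0(\ell_P<-y)\le e^{-y}$. Hence

$$E_0\ell_P^-\le1,\qquad E_0(\ell_P^-)^2\le2.\tag{2}$$

Restricting the Hellinger integral to $\{\ell_P>b\}$ gives

$$T_b(P)\le(1-e^{-b/2})^{-2}\,d^2(P_0,P).\tag{3}$$

**Definition 1.** A number $\varepsilon>0$ is *attainable* if there are $t_n\ge0$ with $\sum_nt_n<\infty$ such that

$$\pi\big(N_n(\varepsilon,t_n)\big)\ge e^{-n}\quad\text{eventually.}$$

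Let $\kappa\in[0,\infty]$ be the infimum of the attainable numbers.

**Assumption 1.** Every $\varepsilon>0$ is attainable; that is, $\kappa=0$.

**Assumption 2.** For every $\varepsilon>0$ there are $c>0$ and measurable sets $\mathcal F_n\subseteq\mathcal P$ and $S_n\subseteq\mathcal X^n$ such that:

(i) $\pi(\mathcal F_n^c)\le e^{-cn}$ eventually;

(ii) $X^n\notin S_n$ eventually, a.s.;

(iii) $\sup_{P\in\mathcal F_n\setminus A_\varepsilon}P^n(S_n^c)\le e^{-cn}$ eventually.

Assumption 2 is Barron's (1988) condition, and the novelty lies in Assumption 1. BSW used the following stronger form of Assumption 2.

**Condition (B).** For every $\varepsilon>0$ there are positive $c,c_1,c_2,\delta$, with $\delta<\varepsilon^2/4$ and $c<\{(\varepsilon-\sqrt\delta)^2-\delta\}/2$, and sets $\mathcal F_n$ with the following properties. Eventually $\pi(\mathcal F_n^c)\le c_1e^{-c_2n}$, and there are at most $e^{cn}$ functions, each with integral at most $1+\delta$, such that every density in $\mathcal F_n$ lies below one of them a.e.

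The proof of Theorem 1 of BSW shows, without using Kullback–Leibler support, that (B) makes $Z_n(A_\varepsilon^c)$ exponentially small almost surely. By Lemma 1 below, (B) therefore implies Assumption 2.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\varepsilon>0$ there is $c>0$ such that*

$$\pi(A_\varepsilon|X^n)\ge1-e^{-cn}\quad\text{eventually, a.s.}$$

*Conversely, this conclusion implies Assumption 2.*

Part (a) of the next corollary shows that Theorem 1 contains the theorem of BSW.

**Corollary 1.** *Assumption 1 holds under either of the following conditions:*

(a) $\pi(\mathcal I\le\varepsilon)>0$ *for every* $\varepsilon>0$;

(b) $\displaystyle\int_0^1\varepsilon\log\frac1{\pi(A_\varepsilon)}\,d\varepsilon<\infty$.

*Together with Assumption 2, either one therefore implies almost sure consistency.*

**Proof.** (a) Let $B=\{\mathcal I\le\varepsilon\}$ and $t_n=2\int T_n\,d\pi(\cdot|B)$. For $P\in B$, (2) gives $\sum_nT_n(P)\le E_0\ell_P^+\le\varepsilon+1$, so $\sum t_n<\infty$. Since $\mathcal I_n\le\mathcal I$, Markov's inequality gives $\pi(N_n(\varepsilon,t_n))\ge\pi(B)/2$. Thus $\varepsilon$ is attainable.

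(b) The function $\phi(s)=-\log\pi(A_{\sqrt s})$ is nonincreasing and integrable on $(0,1)$. Let $s_n$ be $n^{-2}$ plus the length of $\{s\in(0,1):\phi(s)>n\}$. The $s_n$ are decreasing and summable, so $ns_n\to0$. Also $\phi(s_n)\le n$ eventually.

Fix $\varepsilon>0$ and let $C=(1-e^{-\varepsilon/2})^{-2}$. If $d^2(P_0,P)\le s_n$ and $n\ge\varepsilon$, then (3) gives

$$T_n(P)\le T_\varepsilon(P)\le Cs_n,\qquad \mathcal I_n(P)\le\varepsilon+nCs_n.$$

Hence $2\varepsilon$ is attainable. □

To say in what sense Assumption 1 is best possible, we must specify what a prior mass condition is.

**Definition 2.** Let $\mathcal L(P)$ be the law of $\ell_P(X)$ when $X\sim P_0$. The *profile* of the pair $(P_0,\pi)$ is the distribution of $\mathcal L(P)$ when $P\sim\pi$.

The law $\mathcal L(P)$ determines every $f$-divergence and Rényi divergence between $P_0$ and $P$, and every moment of $\ell_P$. Any condition on the prior masses of neighborhoods defined by such quantities thus depends only on the profile. So does $\kappa$.

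**Theorem 2.** *Suppose that Assumption 1 fails for $(P_0,\pi)$, and let $P_0^*$ be uniform on $(0,1)$. There is a prior $\pi'$ on the Lebesgue densities on $(0,2)$ such that:*

(i) *$(P_0^*,\pi')$ has the same profile as $(P_0,\pi)$;*

(ii) *$(P_0^*,\pi')$ satisfies Assumption 2, and it satisfies (B) if $(P_0,\pi)$ does;*

(iii) *for some $\varepsilon>0$, the posterior probability of the Hellinger ball of radius $\varepsilon$ about $P_0^*$ has lower limit $0$, almost surely under i.i.d. sampling from $P_0^*$.*

By Theorems 1 and 2, a profile guarantees almost sure consistency of all priors satisfying Assumption 2 *if and only if* $\kappa=0$. Any condition on the profile that can replace Kullback–Leibler support in this role must imply Assumption 1.

Both theorems rest on an exact evaluation of the worst-case marginal likelihood.

**Theorem 3.** *For every pair $(P_0,\pi)$,*

$$\liminf_{n\to\infty}\frac1n\log Z_n\ge-\kappa\quad\text{a.s.}$$

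*Every profile is realized by a pair for which equality holds almost surely.*

The classical lower bound is $-\operatorname{ess\,inf}_\pi\mathcal I$; see Lemma 4 of BSW and, for general mixture supermartingales, Flynn, Larsson and Ramdas (2027). The proof of Corollary 1(a) shows that $\kappa\le\operatorname{ess\,inf}_\pi\mathcal I$. In Section 3 the left side is $0$ while the right side is infinite.

The proofs use five lemmas. Lemma 1, which is due to Barron (1988), handles the numerator. Lemmas 2 and 3 are the two halves of Theorem 3. Lemma 4 is a standard way to verify Assumption 2. Lemma 5 converts a small denominator into inconsistency without changing the profile.

**Lemma 1.** *Assumption 2 holds if and only if, for every $\varepsilon>0$, there is $c>0$ such that $Z_n(A_\varepsilon^c)\le e^{-cn}$ eventually, a.s.*

**Proof.** By Fubini's theorem,

$$E_0\big[1_{S_n^c}Z_n(A_\varepsilon^c)\big]\le\int_{A_\varepsilon^c}P^n(S_n^c)\,d\pi(P).\tag{4}$$

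Under Assumption 2 the right side is eventually at most $2e^{-cn}$. Markov's inequality, the Borel–Cantelli lemma and (ii) give the asserted bound with $c/2$.

Conversely, let $S_n$ consist of the samples for which some $f_0(x_i)=0$ or $Z_n(A_\varepsilon^c)>e^{-cn}$. Then (ii) holds, (4) is an equality, and its left side is at most $e^{-cn}$. By Markov's inequality, the sets $\mathcal F_n=A_\varepsilon\cup\{P:P^n(S_n^c)\le e^{-cn/2}\}$ satisfy (i) and (iii) with $c/2$. □

**Lemma 2.** *If $\varepsilon$ is attainable, then $\liminf n^{-1}\log Z_n\ge-\varepsilon$ a.s.*

**Proof.** Let $b_j$ minimize $t_n$ over the integers $n\in[2^j,2^{j+1})$. Put $s_j=t_{b_j}$ and $B_j=N_{b_j}(\varepsilon,s_j)$. Then

$$\sum_jb_js_j\le2\sum_nt_n<\infty,\qquad b_j\le4b_{j-1},$$

and $\pi(B_j)\ge e^{-b_j}$ for all $j\ge j_0$, where $j_0\ge1$.

Draw $Q_j\sim\pi(\cdot|B_j)$, $j\ge j_0$, independently of each other and of the data. Until the last paragraph we condition on these draws. Write $Y_j=\min(\ell_{Q_j},b_j)$, and call $X_i$ an *outlier at level $j$* if $\ell_{Q_j}(X_i)>b_j$. This has probability at most $s_j$.

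Fix $\delta\in(0,1)$. We have $E_0Y_j\le\varepsilon$ and, by (2),

$$E_0Y_j^2\le b_jE_0Y_j^++2\le(\varepsilon+3)b_j.$$

Let $a=\delta/(2\varepsilon+6)$. Since $e^x\le1+x+x^2$ for $x\le1$,

$$E_0\exp(aY_j/b_j)\le\exp\{a(\varepsilon+\delta/2)/b_j\}.$$

Put $\gamma=a\delta/2$. The maximal inequality for nonnegative supermartingales gives, for every $k\ge0$,

$$\Pr\Big(\sum_{l\le n}Y_j(X_l)>(\varepsilon+\delta)n\text{ for some }n\ge k\Big)\le e^{-\gamma k/b_j}.\tag{5}$$

Let $D_j$ be the event that some $X_i$ with $i\le4b_j/\delta$ is an outlier at level $j$. Then $\Pr(D_j)\le4b_js_j/\delta$.

For $j>j_0$, let $E_j$ be the event that, for some $i\le n$, the observation $X_i$ is an outlier at level $j-1$ and

$$\sum_{l\le n,\ l\ne i}Y_j(X_l)>(\varepsilon+\delta)n.$$

For fixed $i$, the sequence with $X_i$ deleted is i.i.d. and independent of $X_i$. Applying (5) to that sequence with $k=i-1$, we obtain

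$$\Pr(E_j)\le s_{j-1}\sum_{i\ge1}e^{-\gamma(i-1)/b_j}\le s_{j-1}(1+4b_{j-1}/\gamma).$$

Both bounds are summable in $j$. So almost surely there is $j_1>j_0$ such that neither $D_j$ nor $E_j$ occurs for any $j\ge j_1$. Almost surely the strong law also holds for all the $Y_j$.

Take such a data sequence and a large $n$. The largest $J$ with $b_J\le\delta n$ satisfies $J\ge j_1$ and $n<4b_J/\delta$. Hence $X^n$ contains no outlier at level $J$. Let $j\le J$ be the smallest level, starting from $j_1$, at which $X^n$ contains no outlier. Then

$$-\log R_n(Q_j)=\sum_{l\le n}Y_j(X_l).$$

If $j=j_1$, this sum is at most $(\varepsilon+\delta)n$ for large $n$, by the strong law. If $j>j_1$, then $X^n$ contains an outlier at level $j-1$. Since $E_j$ does not occur, the sum is at most $(\varepsilon+\delta)n+b_j$. In both cases $2^j\le b_j\le\delta n$, and therefore

$$W_n:=\sum_{k\ge j_0}2^{-k}\pi(B_k)R_n(Q_k)\ge n^{-1}e^{-(\varepsilon+3\delta)n}\quad\text{eventually, a.s.}$$

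Now condition on the data instead. The conditional mean of $W_n$ is $\sum_k2^{-k}Z_n(B_k)\le Z_n$. Hence $\Pr(W_n>n^2Z_n)\le n^{-2}$. It follows that $Z_n\ge n^{-3}e^{-(\varepsilon+3\delta)n}$ eventually, a.s. Let $\delta\downarrow0$. □

We next construct the extremal pair. For an integrable $g\ge0$ on $\mathcal X$, define $g^*$ on $(0,2)$ as follows. On $(0,1)$ it is the nondecreasing quantile function of $g(X)/f_0(X)$, where $X\sim P_0$. On $[1,2)$ it equals the constant $\int_{\{f_0=0\}}g\,d\lambda$.

The map $g\mapsto g^*$ preserves integrals and order. It is also an $L^1$ contraction, because the $L^1$ distance between the quantile functions of two random variables is at most their mean absolute difference. Thus the densities $f_P^*$, with $P\sim\pi$, define a prior $\pi^*$, and $f_0^*$ is the density of $P_0^*$.

On $(0,1)$, the function $q_P=-\log f_P^*$ is nonincreasing and has law $\mathcal L(P)$. So $(P_0^*,\pi^*)$ has the same profile as $(P_0,\pi)$. For i.i.d. $U_i\sim P_0^*$, let

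$$Z_n^*=\int\exp\Big\{-\sum_{i\le n}q_P(U_i)\Big\}\,d\pi(P).$$

**Lemma 3.** *Let $0<\varepsilon'<\varepsilon$.*

(i) *If $\varepsilon$ is not attainable, then almost surely $Z_n^*\le e^{-\varepsilon'n}$ infinitely often.*

(ii) *If $\pi(\mathcal I_m\le\varepsilon)<e^{-m}$ for infinitely many $m$, then $\limsup_n\Pr(Z_n^*\le e^{-\varepsilon'n})>0$.*

**Proof.** Choose $\delta<\min(\varepsilon,1/2)$ so small that, with $a=(1-\delta)/(1+\delta)^2$,

$$\varepsilon'':=a(\varepsilon-\delta)-(1-a)-\delta>\varepsilon'.$$

We first control the negative parts of the $q_P$. Monotonicity gives $(1-u)f_P^*(u)\le1$. So $q_P^-$ is a nondecreasing function bounded by $w(u)=-\log(1-u)$, whose integral is $1$.

Fix $M$ with $e^{-M}<\delta/2$, and let $F_n$ be the empirical distribution function of $U_1,\dots,U_n$. Let $H_n$ be the event

$$M\sup_{0<u<1}|F_n(u)-u|+\frac1n\sum_{i\le n}(w(U_i)-M)^+\le\delta.$$

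Since $\int(w-M)^+=e^{-M}$, the Glivenko–Cantelli theorem and the strong law show that $H_n$ holds eventually, a.s. On $H_n$, the inequality $q_P^-\le\min(q_P^-,M)+(w-M)^+$ gives, for all $P$,

$$\frac1n\sum_{i\le n}q_P^-(U_i)\le\int_0^1q_P^-+\delta\le2.\tag{6}$$

Call $(m,t)$ *deficient* if $0<t\le\delta/m$ and $\pi(N_m(\varepsilon,t))<e^{-m}$. For such a pair put

$$n=\lfloor m/(\varepsilon+2)\rfloor,\qquad k=\lceil(1-\delta)n\rceil,\qquad h=(1+\delta)^2/k.$$

Let $V_1\le\dots\le V_k$ be the ordered values of the last $k$ of $U_1,\dots,U_n$. Define the event

$$G(m,t)=\{V_i\le t+(i-1)h\text{ for all }i\le k\}.$$

We claim that, for all deficient pairs with $m$ large,

$$\Pr(G(m,t))\ge c\,mt,\tag{7}$$

$$Z_n^*\le e^{-\varepsilon'n}\quad\text{on }G(m,t)\cap H_n,\tag{8}$$

where $c>0$ depends only on $\varepsilon$ and $\delta$.

To prove (7), represent the $V_i$ as $\Gamma_i/\Gamma_{k+1}$, where the $\Gamma_i$ are partial sums of independent standard exponential variables. Then $G(m,t)$ contains the intersection of the three events

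$$\Gamma_1\le\frac{kt}{1+\delta},\qquad \Gamma_i-\Gamma_1\le(1+\delta)(i-1)\text{ for all }i,\qquad \Gamma_{k+1}-\Gamma_1\ge\frac k{1+\delta}.$$

The first is independent of the other two. Its probability is at least a constant times $mt$, since $kt\le1$ and $k/m$ is bounded below. The second has a fixed positive probability, since a random walk with negative drift has positive probability of never becoming positive. The probability of the third tends to $1$. This proves (7).

To prove (8), we divide the distributions $P$ into three classes.

First, by (6), the set $N_m(\varepsilon,t)$ contributes at most $e^{2n-m}\le e^{-\varepsilon n}$ to $Z_n^*$.

Second, if $T_m(P)>t$, then $q_P>m$ on $(0,t]$, and this interval contains $V_1$. By (6), the likelihood ratio is at most $e^{2n-m}\le e^{-\varepsilon n}$.

Third, suppose that $\mathcal I_m(P)>\varepsilon$. Let $y=\min(q_P^+,m)$, extended by zero beyond $(0,1)$, and let $\beta=\int q_P^-\le1$. Then $y$ is nonincreasing and $\int y>\varepsilon+\beta$. Since $kh\ge1$ and $mt\le\delta$,

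$$\sum_{i\le n}q_P^+(U_i)\ge\sum_{i\le k}y\big(t+(i-1)h\big)\ge\frac1h\int_t^1y\ge an(\varepsilon+\beta-\delta).$$

Subtracting the first bound in (6) gives $\sum_{i\le n}q_P(U_i)\ge\varepsilon''n$.

Together the three classes give $Z_n^*\le2e^{-\varepsilon''n}$, which proves (8).

Part (ii) follows from (7) and (8) with $t=\delta/m$, because $\Pr(H_n)\to1$.

For part (i), let

$$\tau_m=\sup\{t\in[0,1]:\pi(N_m(\varepsilon,t))<e^{-m}\},\qquad \sup\varnothing=0.$$

If $\sum\tau_m$ were finite, the sequence $\tau_m+m^{-2}$ would show that $\varepsilon$ is attainable. So the sum is infinite. Let $m_j$ maximize $\tau_m$ over $[2^j,2^{j+1})$, and put $t_j=\min(\tau_{m_j}/2,\delta/m_j)$. Then $\sum m_j\tau_{m_j}=\infty$, and hence $\sum m_jt_j=\infty$. The pair $(m_j,t_j)$ is deficient whenever $t_j>0$; discard the other $j$.

Write $n_j$ for the sample size associated with $m_j$. The event $G(m_j,t_j)$ involves only observations with indices in $(\delta n_j-1,n_j]$. For a sufficiently large fixed integer $r$, these blocks are eventually disjoint as $j$ runs through any one residue class modulo $r$. In some class $\sum m_jt_j$ diverges. By (7) and the second Borel–Cantelli lemma, infinitely many of the events $G(m_j,t_j)$ occur almost surely. Now apply (8). □

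**Lemma 4.** *Suppose that for every $\varepsilon>0$ there are $c,\gamma>0$, measurable sets $\mathcal F_n$, and families $\mathcal W_n$ of measurable subsets of $\mathcal X$ such that eventually*

$$\pi(\mathcal F_n^c)\le e^{-cn},\qquad |\mathcal W_n|\le e^{\gamma^2n/4},$$

*and every $P\in\mathcal F_n\setminus A_\varepsilon$ has $|P(W)-P_0(W)|\ge\gamma$ for some $W\in\mathcal W_n$. Then Assumption 2 holds.*

**Proof.** Let $S_n$ be the event that the empirical frequency of some $W\in\mathcal W_n$ differs from $P_0(W)$ by at least $\gamma/2$. Hoeffding's inequality gives $P_0^n(S_n)\le2e^{-\gamma^2n/4}$, and $P^n(S_n^c)\le2e^{-\gamma^2n/2}$ for $P\in\mathcal F_n\setminus A_\varepsilon$. □

The next construction adapts the counterexample in Section 3.5 of BSW, where a density places its zeros between the observations. Here we may only permute the values of densities that the profile already supplies, and we must keep Assumption 2.

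**Lemma 5.** *Suppose that $\pi(\{P_0\})=0$, and let $c>0$. There is a prior $\pi'$ satisfying (i) and (ii) of Theorem 2, and there are $\varepsilon,C>0$, such that*

$$\pi'(A_\varepsilon|U^n)\le Ce^{3cn}Z_n^*\quad\text{a.s. for every }n.\tag{9}$$

*Here $A_\varepsilon$ is centered at $P_0^*$.*

**Proof.** Choose an integer $M\ge3$ with $1-1/(M-1)\ge e^{-c}$. If $\pi(A_\varepsilon)=0$ for some $\varepsilon$, take that $\varepsilon$ and let $D=\varnothing$. Otherwise (3) shows that $\{T_c\le1/M\}$ has positive prior probability. As $\pi(\{P_0\})=0$, we can then choose $\varepsilon$ so that

$$D=\{T_c\le1/M\}\setminus A_\varepsilon$$

has positive prior probability. For $P\in D$ we have $f_P^*\ge e^{-c}$ on $(1/M,1)$.

Given an integer $L\ge1$, divide $(0,1)$ into $ML$ equal cells, and let $J$ be a set of $L$ cells. Let $\sigma_{L,J}$ translate the cells of $J$, in order, onto the first $L$ cells, and the other cells, in order, onto the remaining ones. Let it fix $[1,2)$. This map preserves Lebesgue measure and $P_0^*$.

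Draw $P\sim\pi$. Independently draw $L$ with $\Pr(L=l)=(1-e^{-c})e^{-c(l-1)}$, and draw $J$ uniformly given $L$. Let $\pi'$ be the law of the density that equals $f_P^*\circ\sigma_{L,J}$ if $P\in D$ and equals $f_P^*$ otherwise. The law of the log-likelihood ratio is $\mathcal L(P)$ in both cases. So the profile is unchanged, and so is the Hellinger distance from the truth.

If $D=\varnothing$, the left side of (9) is zero. Otherwise, write $Z_n'$ for the integrated likelihood ratio under $\pi'$. Given $L=n$, the observations occupy at most $n$ cells. The probability that $J$ avoids all of them is at least

$$\prod_{i=0}^{n-1}\Big(1-\frac n{Mn-i}\Big)\ge e^{-cn}.$$

When it does and $P\in D$, the likelihood ratio is at least $e^{-cn}$. Therefore

$$Z_n'(A_\varepsilon^c)\ge\pi(D)(1-e^{-c})e^{-3cn}.$$

Also $Z_n'(A_\varepsilon)\le Z_n^*$, because $D$ is disjoint from $A_\varepsilon$. This proves (9).

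It remains to verify (ii). For $\alpha>0$, let $\Sigma_n$ consist of the identity and all $\sigma_{L,J}$ with $L\le\alpha n$. Then

$$|\Sigma_n|\le2^{M\alpha n+1},\qquad \Pr(L>\alpha n)\le e^{-c(\alpha n-1)}.\tag{10}$$

Let $\mathcal F_n$ consist of the densities $g\circ\sigma$, where $\sigma\in\Sigma_n$ and $g$ is nondecreasing on $(0,1)$. This set is closed, and by (10) its complement has exponentially small $\pi'$-probability.

Suppose that $g\circ\sigma$ is at Hellinger distance more than $\eta$ from $P_0^*$, and put $\gamma=\eta^2/4$. Since $\{u\in(0,1):g(u)<1\}$ is an initial interval, with right endpoint $v$ say,

$$\int_0^v(1-g)=\tfrac12\|g-f_0^*\|_1>2\gamma.$$

Rounding $v$ down to a multiple $v'$ of $\gamma$ leaves the integral at least $\gamma$. So the sets $\sigma^{-1}((0,v'))$ provide the separation required in Lemma 4. There are at most $|\Sigma_n|/\gamma$ of them, which is eventually at most $e^{\gamma^2n/4}$ if $\alpha$ is small. Hence Assumption 2 holds.

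Finally, suppose that $\pi$ satisfies (B), with brackets $g_1,g_2,\dots$ at stage $n$. The functions $g_i^*\circ\sigma$, $\sigma\in\Sigma_n$, have the same integrals. By (10), they bracket a set whose complement has exponentially small $\pi'$-probability. Their number has grown by a factor of at most $2^{M\alpha n+1}$. For small $\alpha$, this factor is absorbed by the strict inequality on the entropy constant in (B). □

**Proof of Theorem 3.** The inequality is Lemma 2. For $(P_0^*,\pi^*)$, the reverse inequality follows from Lemma 3(i) if $\kappa>0$, and from (1) if $\kappa=0$. □

**Proof of Theorem 1.** By Lemma 1 there is $c>0$ with $Z_n(A_\varepsilon^c)\le e^{-2cn}$ eventually, a.s. By Theorem 3, $Z_n\ge e^{-cn}$ eventually, a.s. Dividing gives the first assertion. Conversely, that assertion and (1) imply $Z_n(A_\varepsilon^c)\le n^2e^{-cn}$ eventually, a.s., and Lemma 1 applies. □

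**Proof of Theorem 2.** An atom at $P_0$ would give $\kappa=0$, so $\pi(\{P_0\})=0$. Apply Lemma 5 with $0<4c<\kappa$. By Lemma 3(i), almost surely $Z_n^*\le e^{-4cn}$ infinitely often. At those times the right side of (9) is at most $Ce^{-cn}$. □

## 3. Some prior distributions

We give two examples in which Theorem 1 applies without Kullback–Leibler support. We then show that the integral test in Corollary 1 is exact.

### 3.1. A two-parameter family

Let $P_{\theta,\mu}$ be the product of the uniform distribution on $(\theta,\theta+1)$ and $N(\mu,1)$, and let $P_0=P_{0,0}$. Under the prior, let $\theta$ be uniform on $(0,1)$. Let $\mu\in(0,1]$ be independent of $\theta$, with $\Pr(\mu\le r)=\exp(1-r^{-2})$.

Here $\mathcal I=\infty$ with prior probability one. Moreover,

$$d^2(P_0,P_{\theta,\mu})\ge2(1-e^{-\mu^2/8})\ge\mu^2/5,$$

so $\pi(A_\varepsilon)\le\exp\{1-1/(5\varepsilon^2)\}$. Both parts of Corollary 1 fail, and so does Le Cam's condition.

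Nevertheless, with $\xi$ standard normal,

$$\mathcal I_n\le n\theta+\mu^2/2,\qquad T_n\le\theta+\Pr(|\xi|>n-1).$$

The sets $\{\theta\le n^{-2},\ \mu^2\le\varepsilon\}$ have prior probability of order $n^{-2}$, so Assumption 1 holds. Assumption 2 follows from Lemma 4 with the two sets $\{x_1<1\}$ and $\{x_2>0\}$. The posterior is therefore almost surely consistent.

### 3.2. Histograms with unknown location

Let $\Lambda$ be a prior on densities $g$ on $(0,1)$ such that $\operatorname{ess\,inf}g>0$ almost surely. Independently, let $\theta$ have a bounded density $w$ that is bounded away from zero near $\theta_0$. Let $\pi$ be the law of $g(\cdot-\theta)$, and suppose that $f_0=g_0(\cdot-\theta_0)$ for a density $g_0$ on $(0,1)$.

If $g_0$ is positive on $(0,1)$, then $\mathcal I=\infty$ with prior probability one. Kleijn and Zhao (2019) single out models of this kind as lying beyond Schwartz's theorem. The following result needs no smoothness or boundedness of $g_0$.

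**Proposition 1.** *If $\int g_0\log g_0<\infty$ and $g_0$ is in the Kullback–Leibler support of $\Lambda$, then $\kappa=0$. If $\int g_0\log g_0=\infty$, then $\kappa=\infty$.*

**Proof.** Take $\theta_0=0$. For the first assertion, fix $\varepsilon>0$. Choose $a>0$ so that

$$G=\Big\{g:\int g_0\log(g_0/g)\le\varepsilon,\ g\ge a\text{ a.e.}\Big\}$$

has $\Lambda(G)>0$. Let $H=\log(g_0/a)$, so that $E_0H^+<\infty$.

For $g\in G$ and $0<\theta<1$, the log-likelihood ratio $\ell_{g,\theta}$ is at most $H$ a.e. on $(\theta,1)$. Put

$$K(g,\theta)=E_0[\ell_{g,\theta}(X);X>\theta].$$

Translation is continuous in $L^1$, so $\ell_{g,\theta}1_{\{X>\theta\}}\to\ell_{g,0}$ in probability as $\theta\downarrow0$. Fatou's lemma, with the upper bound $H^+$, gives $\limsup_{\theta\downarrow0}K(g,\theta)\le\varepsilon$.

By dominated convergence over $G$, the pairs satisfying

$$g\in G,\qquad 0<\theta<e^{-n/2},\qquad K(g,\theta)\le2\varepsilon$$

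eventually have prior probability at least a constant times $e^{-n/2}$. For these pairs, $T_n\le t_n$ and $\mathcal I_n\le2\varepsilon+nt_n$, where

$$t_n=P_0(X\le e^{-n/2})+P_0(H>n).$$

Young's inequality gives $\frac12g_0(x)\log(1/x)\le g_0(x)\log g_0(x)+x^{-1/2}$. Hence $E_0\log(1/X)<\infty$. The $t_n$ are therefore summable. They are also nonincreasing, so $nt_n\to0$ and $3\varepsilon$ is attainable.

For the second assertion, the prior mean of $f_P(x)$ is at most $\sup w$. Thus $E_0(Z_n|X_n)\le\sup w/f_0(X_n)$. As in (1), it follows that $Z_n\le n^2\sup w/f_0(X_n)$ eventually, a.s. Since $E_0\log^+f_0=\infty$, the second Borel–Cantelli lemma gives $\limsup n^{-1}\log f_0(X_n)=\infty$ a.s. Theorem 3 now forces $\kappa=\infty$. □

Take $\Lambda$ to be the histogram prior in Section 3.1 of BSW. It has a random number $k$ of equal bins, with an exponential tail bound on $k$, and Dirichlet weights. BSW show that its Kullback–Leibler support contains every $g_0$ with $\int g_0\log g_0<\infty$.

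To check Assumption 2, take $\theta_0=0$ and $\varepsilon<1$. Put $\gamma=\varepsilon^2/4$, and let $\mathcal F_n$ consist of the shifted histograms with $k\le\alpha n$. The simplex of weights has a $\gamma/2$-net in $\ell^1$ with at most $(5/\gamma)^k$ points. Shifting a $k$-bin histogram by $s$ moves it by at most $2k|s|$ in $L^1$. So the members of $\mathcal F_n$ with $|\theta|\le1$ have a $\gamma$-net of densities of size $O(n^2)(5/\gamma)^{\alpha n}$.

If $P\notin A_\varepsilon$, then $\|f_P-f_0\|_1>4\gamma$. If $f'$ is a net point within $\gamma$ of $f_P$, the set $W=\{f'>f_0\}$ satisfies $P(W)-P_0(W)\ge\gamma$. For $|\theta|>1$, use $W=(0,1)$. Lemma 4 applies when $\alpha$ is small.

Thus the posterior is almost surely consistent whenever $\int g_0\log g_0<\infty$. This is the same hypothesis that BSW need when the location is known.

### 3.3. A counterexample

Let $P_\theta$ be uniform on $(\theta,\theta+1)$, and let $\theta\in[0,1]$ have an arbitrary prior distribution function $F$. Then

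$$d^2(P_0,P_\theta)=2\theta,\qquad \mathcal I_n(P_\theta)=n\theta,\qquad T_n(P_\theta)=\theta.$$

Condition (B) holds, with finitely many indicators of intervals as brackets.

If Assumption 1 holds, then $F(t_n)\ge e^{-n}$ eventually for some summable $t_n$. The set $\{t\in(0,1):\log(1/F(t))>n\}$ then has length at most $t_n$, so $\int_0^1\log(1/F)<\infty$. In this family, therefore, Assumption 1 is equivalent to condition (b) of Corollary 1. Every law on $[0,\sqrt2]$ arises as the law of $d(P_0,P_\theta)$ for some $F$. Theorem 2 gives the following.

**Corollary 2.** *Let a law for $d(P_0,P)$ be prescribed for which*

$$\int_0^1\varepsilon\log\frac1{\pi(A_\varepsilon)}\,d\varepsilon=\infty.$$

*Then some pair $(P_0,\pi)$ has this law and satisfies (B), yet $\liminf_n\pi(A_\varepsilon|X^n)=0$ a.s. for some $\varepsilon>0$.*

For instance, suppose that $F(t)=\exp[-1/\{t\log(1/t)\}]$ for small $t$. The integral diverges, but $F(\varepsilon/n)\ge e^{-n}$ eventually for every $\varepsilon>0$. By Theorem 4 below, the posterior furnished by Corollary 2 is then consistent in probability, although almost surely it fails to be consistent. The summability in Definition 1 is exactly what separates the two modes of convergence.

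## 4. Discussion

The two hypotheses of Theorem 1 are optimal in different senses. Assumption 2 is necessary for the exponential conclusion for each individual prior. Assumption 1 is necessary at the level of profiles. A particular prior can be consistent without it, because of the way its densities are positioned relative to one another. For example, the original posterior in Section 3.3 is the prior restricted to $\theta<\min_iX_i$, and it is consistent whenever $F(t)>0$ for all $t>0$. Theorem 2 shows that a proof of consistency in such a case must use more than the profile and Assumption 2.

Theorem 3 does not involve the Hellinger metric. Assumption 1 can therefore replace Kullback–Leibler support in any argument that uses it only to show that $Z_n$ is not exponentially small. This includes Schwartz's theorem on weak consistency and the theorems of Ghosal, Ghosh and Ramamoorthi (1999) and Walker (2004).

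Truncating log-likelihood ratios at a fixed level is a familiar device, used for instance by Wong and Shen (1995). Here the level grows with the sample size and is tied to the prior mass. We have not determined the corresponding optimal condition for rates of contraction.

## APPENDIX

**Convergence in probability.** The optimal condition for this mode of convergence is obtained by deleting the requirement on $T_n$.

**Assumption 1′.** For every $\varepsilon>0$, $\pi(\mathcal I_n\le\varepsilon)\ge e^{-n}$ eventually.

**Theorem 4.** *Under Assumptions 1′ and 2, $\pi(A_\varepsilon|X^n)\to1$ in probability for every $\varepsilon>0$. If Assumption 1′ fails, there is a prior satisfying (i) and (ii) of Theorem 2 whose posterior is not consistent in probability.*

**Proof.** Fix $\eta,\varepsilon>0$. Put $m=\lceil\eta n\rceil$ and $B=\{\mathcal I_m\le\varepsilon\}$. Take $n$ so large that $\pi(B)\ge e^{-m}$ and $e^{-m}\le\varepsilon$.

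For $P\in B$, let $Y=\min(\ell_P,m)$. Then $E_0e^{-Y}\le1+e^{-m}$. The inequality $(y^-)^2/2\le e^{-y}-1+y$ gives $E_0(Y^-)^2\le4\varepsilon$, and hence $E_0Y^+\le\varepsilon+2\sqrt\varepsilon$.

If $R_n(P)<e^{-m}$, then $\sum_{i\le n}Y^+(X_i)\ge m$. By Markov's inequality this has probability at most $\rho=(\varepsilon+2\sqrt\varepsilon)/\eta$. By Fubini's theorem and Markov's inequality again, with probability at least $1-2\rho$ at least half of the prior mass of $B$ has $R_n\ge e^{-m}$. In that case $Z_n\ge e^{-2m}/2$.

Since $\varepsilon$ is arbitrary, $\Pr(Z_n\ge e^{-3\eta n})\to1$ for every $\eta>0$. Lemma 1 now gives consistency in probability.

If Assumption 1′ fails at $\varepsilon_0$, then $\pi(\{P_0\})=0$. Apply Lemma 5 with $0<4c<\varepsilon_0$. By Lemma 3(ii), along a subsequence the right side of (9) is at most $Ce^{-cn}$ with probability bounded away from zero. □
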